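# Spatially Adaptive Spline Estimation of All Contrasts in Varying-Coefficient Models: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

*Penalized splines for varying-coefficient models give each coefficient function a smoothing parameter of its own. A fitted model is also read through linear combinations of its coefficients, and these have their own, possibly inhomogeneous, smoothness. This article determines how well one fit can serve all of them. We assume a fixed number of coefficients, normal errors and a bounded nondegenerate design. Smoothness is measured by a compact family of Besov balls $B^u_{\pi,\infty}$ with $u>\max(1/2,1/\pi)$, off the boundary between the dense and sparse zones. For every $L_q$ loss, $1\le q\le\infty$, we find up to constants the smallest factor by which the separate minimax rates must be exceeded. The lower bound covers all estimators, and a new spline estimator attains it. For Hölder smoothness between 2 and 4, no rate is lost exactly when $q\le 41/8$. A two-group example shows that coefficientwise penalties with at most $n^{1-\varepsilon}$ uniform knots lose a power of $n$ already in $L_2$, however they are tuned.*

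**Keywords** Adaptive estimation; Besov space; Contrast; Minimax lower bound; Penalized spline; Varying-coefficient models.

**Mathematics Subject Classification** 62G08; 62G20; 62C20.

## 1. Introduction

We study the varying-coefficient model (VCM) of Hastie and Tibshirani (1993),

$$Y=X^\top\beta(t)+\epsilon, \tag{1.1}$$

with index $t\in[0,1]$, unknown functions $\beta=(\beta_1,\dots,\beta_p)^\top$ and fixed $p\ge2$. For a unit vector $a$ we call $a^\top\beta$ a *contrast*. Up to scale, the contrasts include the coefficients, their differences, and the mean response curve at each value of $X$. Which contrasts are called coefficients depends on how the covariates are coded. Two rough coefficients may have a smooth difference, or a difference that is rough only in a few places.

Fan and Zhang (1999) observed that a common bandwidth is inadequate for coefficients of unequal smoothness, and introduced a two-step estimator. Lu et al. (2008) addressed the same difficulty by penalized splines with multiple smoothing parameters. Their limit theory keeps the knots fixed, and their evidence on unequal smoothness comes from simulation. Later work gives rates for penalized splines with growing knots (Huang and Su, 2021), separate rates for additive components (van de Geer and Muro, 2014), and minimax rates for series estimators of the VCM (Benhaddou et al., 2026). These results concern functions specified in advance.

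We ask how far this accommodation of unequal smoothness can be carried. Can one $\hat\beta$ be found such that $a^\top\hat\beta$ attains the minimax rate for the smoothness of $a^\top\beta$, for every $a$? Smoothing each contrast separately does not answer the question, because the resulting curves are not linear in $a$ and come from no single fitted model. The requirement is a plug-in property in the spirit of Bickel and Ritov (2003).

The closest earlier result is due to Matsuda (2022). In a multivariate Gaussian sequence model, he showed that blockwise Efron–Morris shrinkage adapts to every linear combination over Sobolev ellipsoids under quadratic loss, with sharp constants. That method applies one shrinkage matrix to a whole frequency block. It does not address spatially inhomogeneous functions or other losses, which for a single curve are handled by thresholding (Donoho and Johnstone, 1994; Donoho et al., 1995).

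Under the assumptions of Sec. 3, we settle the problem at the level of rates for Besov balls and all $L_q$ losses.

1. For $q\le2$, one fit is rate optimal for every contrast, including spatially inhomogeneous ones. For $q>2$, we obtain the exact order of the unavoidable loss (Theorem 4.1).
2. Suppose the smoothness ranges over $[s_1,s_2]$, with Besov index $\pi$ and $q<\pi(2s_1+1)$. A family of contrasts containing the coefficients can be served without loss if and only if it is finite or
$$q\le q_0=\frac{4s_1s_2+4s_1+1}{2s_1(s_2-s_1)+(2s_1+1)/\pi} \tag{1.2}$$
(Theorem 4.2). Always $q_0>2$.
3. In a two-group design, no tuning of the estimator of Lu et al. (2008) with at most $n^{1-\varepsilon}$ uniform knots is rate optimal in $L_2$ both for two coefficients and for their smoother difference (Theorem 4.3).

The main tool is a deterministic inequality, Lemma B.1. It shows that one estimator obeys, in every direction, the usual error bound of soft thresholding at the best threshold for that direction, apart from one noise term. For $q>2$, the lower bound shows that a term of this order cannot be avoided.

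Section 2 defines the estimators and Sec. 3 states the two bounds. Section 4 treats the choice of smoothing parameters, and Sec. 5 works out an example. All proofs are collected in the Appendix.

## 2. Penalized Spline Estimation and Its Refinement

Let $(Y_i,X_i,t_i)$, $i\le n$, be a sample from (1.1). Following Eilers and Marx (1996), Lu et al. (2008) minimize

$$\frac1n\sum_{i=1}^n\{Y_i-X_i^\top f(t_i)\}^2+\sum_{r=1}^p\lambda_r\sum_k(\Delta^lc_{rk})^2. \tag{2.1}$$

Here $f_r$ is a spline of fixed degree $m$ with $k_r$ uniform interior knots and B-spline coefficients $c_{rk}$, and $\Delta^l$ is the difference operator of fixed order $l$.

We use (2.1) as an undersmoothed first step, as Fan and Zhang (1999) use a local linear fit. Let $\mathcal S_j$ be the splines of degree $m$ on $[0,1]$ with knots at the multiples of $2^{-j}$. Its B-splines are $B_{jk}$, $k\le d_j=2^j+m$. Let $\Pi_j$ be the $L_2$ projection on $\mathcal S_j$, and put $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$. These operators act on vector functions coordinatewise.

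The estimator depends on a minimal smoothness $s>1/2$, specified in Sec. 3, and on one parameter $K\in[1,\infty]$. Let $J$ be the least integer with $2^J\ge n^{1/(2s)}$. We take $n$ even, dropping an observation if needed.

1. **First step.** Split the sample into halves. On each half minimize (2.1) over $\mathcal S_J^p$, with any nonrandom $0\le\lambda_r\le2^{-J}n^{-1/2}$. Call the fits $\tilde\beta$ and $\tilde\beta'$. Let $\mu$ be the smallest eigenvalue of the two empirical Gram matrices, computed in an $L_2$-orthonormal basis. If $\mu<1/n$, return zero.

2. **Refinement.** For $j=0,\dots,J$, let $y_k,y_k'\in\mathbb R^p$ be the B-spline coefficients of $D_j\tilde\beta$ and $D_j\tilde\beta'$.

   (a) Partition the indices into layers $I_1,I_2,\dots$. Among the vectors $y'_k$ not yet assigned, $I_h$ indexes a basis of their span with maximal volume. Ties are broken by index order. If all remaining vectors vanish, $I_h$ is a single index. Write $i(k)=h$ for $k\in I_h$. Each layer has at most $p$ elements.

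   (b) For every $h\le i(k)$, write
   $$y_k'=\sum_{l\in I_h}b_{kl}\,y_l',\qquad |b_{kl}|\le1. \tag{2.2}$$
   The bound follows from Cramer's rule and maximality. For a vanishing layer take $b_{kl}=0$.

   (c) Apply these relations to the other half of the sample, and average:
   $$\hat\theta_k=\frac1{i(k)}\sum_{h\le i(k)}\sum_{l\in I_h}b_{kl}\,y_l=:\sum_lw_{kl}\,y_l. \tag{2.3}$$

3. **Output.** With $M_j=(2^j/K)^2$, return
$$\hat\beta_K=\sum_{j=0}^J\hat D_j,\qquad \hat D_j=\sum_{k:\,i(k)>M_j}\hat\theta_kB_{jk}.$$

The procedure uses neither the error variance nor the smoothness of any particular contrast. For fixed $p$, enumeration finds the layers in polynomial time. Bases of maximal volume go back to Auerbach and are the barycentric spanners of Awerbuch and Kleinberg (2008). Repeated removal of such extremal subsets is a device from the theory of coresets (Varadarajan and Xiao, 2012).

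## 3. Asymptotic Properties

Let $\|\cdot\|_q$ be the norm of $L_q[0,1]$, and let $\omega_{m+1}(f,h)_\pi$ be the modulus of smoothness of order $m+1$ in $L_\pi$. For $\gamma=(u,\pi)$, define

$$\mathcal B(\gamma)=\{f\text{ continuous}:\ \|f\|_\pi\le1,\ \ \omega_{m+1}(f,h)_\pi\le h^u\text{ for all }h>0\}.$$

This is a ball of $B^u_{\pi,\infty}$. The case $\pi=\infty$ gives the Hölder–Zygmund classes, and smaller $\pi$ allows localized roughness. Fix $q\in[1,\infty]$ and a nonempty set $\mathcal C$ of pairs $\gamma$.

**Assumption 1.** The pairs $(t_i,X_i)$ are i.i.d., and $X$ is bounded. The density of $t$ is bounded above and away from zero. The eigenvalues of $E(XX^\top\mid t)$ are bounded away from zero.

**Assumption 2.** The errors are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the design.

**Assumption 3.** The set $\mathcal C$ is compact in the coordinates $(u,1/\pi)$. On it, $1\le\pi\le\infty$ and $\max(1/2,1/\pi)<u<m+1$. If $q<\infty$, then also $q\ne\pi(2u+1)$.

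Put

$$\alpha=\frac12-\frac1q,\qquad \nu=u-\frac1\pi+\frac1q,\qquad s=\min_{\mathcal C}\ \min\Big(u,\ u-\frac1\pi+\frac12\Big)>\frac12 .$$

The minimax $L_q$ rate for a single function in $\mathcal B(\gamma)$ is (Donoho et al., 1995; Delyon and Juditsky, 1996)

$$\rho_n(\gamma)=\begin{cases}n^{-u/(2u+1)},& q<\pi(2u+1)\quad\text{(dense zone)},\\[2pt] (\log n/n)^{\nu/(2\nu+2\alpha)},& q>\pi(2u+1)\text{ or }q=\infty\quad\text{(sparse zone)}.\end{cases}$$

Let $\mathcal F$ be the set of $\beta$ whose coordinates all lie in $\bigcup_{\gamma\in\mathcal C}\mathcal B(\gamma)$. A *family* $\mathcal A$ is a set of unit vectors that contains the coordinate vectors $e_1,\dots,e_p$. The main case is the unit sphere $\mathbb S$. Define

$$R(\hat\beta,\gamma)=\sup\{E\|a^\top(\hat\beta-\beta)\|_q:\ \beta\in\mathcal F,\ a\in\mathcal A,\ a^\top\beta\in\mathcal B(\gamma)\},$$

$$Z(\hat\beta)=\sup\{E\|a^\top\hat\beta\|_q:\ \beta\in\mathcal F,\ a\in\mathcal A,\ a^\top\beta=0\}.$$

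Thus $Z$ is the risk at vanishing contrasts, and $Z(\hat\beta)\le R(\hat\beta,\gamma)$ for every $\gamma$. Throughout, $n$ is sufficiently large. Positive constants $c,C$ do not depend on $n$, $K$, $\beta$, $a$ or $\gamma\in\mathcal C$.

**Theorem 3.1.** *Let Assumptions 1–3 hold, with $2<q\le\infty$ and $\gamma\in\mathcal C$. Let $K\ge1$ satisfy $\delta:=n^{-1/2}K^{\nu+\alpha}\le1$. Suppose that $\mathcal A$ contains two vectors at distance $\delta$, as $\mathbb S$ does. Then every estimator satisfies*

$$\frac{R(\hat\beta,\gamma)}{K^{-\nu}}+\frac{Z(\hat\beta)}{n^{-1/2}K^{\alpha}}\ \ge\ c. \tag{3.1}$$

See Appendix A for the proof. The two denominators in (3.1) are attained together, on all balls at once, up to the minimax rate itself.

**Theorem 3.2.** *Let Assumptions 1–3 hold, with $\mathcal A=\mathbb S$.*

*(a) If $2<q\le\infty$, then for all $1\le K<\infty$ and $\gamma\in\mathcal C$,*

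$$Z(\hat\beta_K)\le Cn^{-1/2}K^\alpha,\qquad R(\hat\beta_K,\gamma)\le C\{\rho_n(\gamma)+K^{-\nu}+n^{-1/2}K^\alpha\}.$$

*(b) If $1\le q\le2$, then $Z(\hat\beta_\infty)\le Cn^{-1/2}(\log n)^{3/2}$, and $R(\hat\beta_\infty,\gamma)\le C\rho_n(\gamma)$ for all $\gamma\in\mathcal C$.*

See Appendix B for the proof.

**Remark 3.1.** In the fixed-knot model of Lu et al. (2008), every contrast is estimated at rate $n^{-1/2}$. Take $\mathcal A=\mathbb S$, $q>2$ and a large constant $K$ in (3.1). It follows that an estimator which keeps this rate over $\mathcal F$, even for vanishing contrasts alone, has $R(\hat\beta,\gamma)$ bounded away from zero for every $\gamma$. For $q\le2$, the rate can be kept up to a logarithm, together with all the minimax rates.

## 4. Selection of Smoothing Parameters

Define the price of serving the family $\mathcal A$ with one fit as

$$\Psi_n(\mathcal A)=\inf_{\hat\beta}\ \sup_{\gamma\in\mathcal C}\frac{R(\hat\beta,\gamma)}{\rho_n(\gamma)},$$

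where the infimum is over all estimators. Let $\rho_n^*=\min_{\mathcal C}\rho_n(\gamma)$. An explicit nonrandom $K$ attains the order of $\Psi_n(\mathbb S)$.

**Theorem 4.1.** *Let Assumptions 1–3 hold. If $q\le2$, then $\Psi_n(\mathbb S)\asymp1$. If $2<q\le\infty$, then*

$$\Psi_n(\mathbb S)\asymp P_n:=\max\Big[1,\ \max_{\gamma\in\mathcal C}\big\{\rho_n(\gamma)^\alpha(\sqrt n\,\rho_n^*)^{\nu}\big\}^{-1/(\alpha+\nu)}\Big],$$

*and this order is attained by $\hat\beta_K$ with $K^\alpha=P_n\sqrt n\,\rho_n^*$.*

On an interval of smoothness values the formula has a single threshold, which is the same for every infinite family.

**Theorem 4.2.** *Let Assumptions 1–3 hold with $\mathcal C=\{(u,\pi):s_1\le u\le s_2\}$, where $\pi$ is fixed, $s_1<s_2$ and $q<\pi(2s_1+1)$. Let $q_0$ be given by (1.2), and put*

$$\kappa=\frac{4s_1s_2+4s_1+1}{(2s_1+1)(2s_2+1)(2s_1+1-2/\pi)}.$$

*Then $2<q_0<\pi(2s_1+1)$, and the following hold.*

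*(a) $\Psi_n(\mathbb S)\asymp n^{\kappa(1/q_0-1/q)_+}$.*

*(b) If $\mathcal A$ is infinite, $\Psi_n(\mathcal A)$ is at most of this order, and is of this order along a subsequence.*

*(c) If $\mathcal A$ is finite, $\Psi_n(\mathcal A)\asymp1$, with constants depending on $\mathcal A$.*

Appendices C and D prove these two theorems.

One might hope that a good choice of the parameters in (2.1) makes the refinement unnecessary, at least for $L_2$ loss and a few contrasts. The next result rules this out.

**Theorem 4.3.** *Let $p=q=2$, and let Assumptions 2 and 3 hold. In an i.i.d. design, let $t$ be uniform and, independently, let $X$ equal $\sqrt2e_1$ or $\sqrt2e_2$ with equal probabilities. Take $\mathcal A=\{e_1,e_2,(e_1-e_2)/\sqrt2\}$, and fix $0<\varepsilon<1/2$. Let $\hat\beta$ minimize (2.1), where $\lambda_r\ge0$ and $k_r\le n^{1-\varepsilon}$ are arbitrary measurable functions of the data. Then for every $(u,\pi)\in\mathcal C$ and every integer $K\in[n^\varepsilon,n^{1-\varepsilon}]$,*

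$$\frac{R(\hat\beta,(u,\pi))}{K^{-u}}+\frac{Z(\hat\beta)}{(K/n)^{1/2}}\ \ge\ c. \tag{4.1}$$

See Appendix E for the proof.

**Remark 4.1.** The denominators in (4.1) are the usual bias and standard deviation for a single bandwidth $1/K$. Suppose a selection rule, GCV for instance, attains the rate $n^{-u/(2u+1)}$ on $\mathcal B(u,\pi)$. Take $K$ to be a small multiple of $n^{1/(2u+1)}$, decreasing $\varepsilon$ if necessary. Then the worst-case error for the difference of two *equal* coefficients is at least $cn^{-u/(2u+1)}$. For $\hat\beta_\infty$ it is $O(n^{-1/2}\log^{3/2}n)$.

## 5. An Example

Fan and Zhang (1999) compare coefficients with two and four derivatives. Accordingly, take $s_1=2$, $s_2=4$ and $m=4$. Theorem 4.2 gives the following orders.

| $\pi$ | Range of $q$ | Threshold $q_0$ | $\Psi_n(\mathbb S)$ for $q>q_0$ |
|---|---|---|---|
| $\infty$ | $q<\infty$ | $41/8$ | $n^{(8-41/q)/225}$ |
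| $2$ | $q<10$ | $82/21$ | $n^{(21-82/q)/360}$ |
| $1$ | $q<5$ | $41/13$ | $n^{(13-41/q)/135}$ |

On the Hölder scale, one fit is therefore rate optimal for all contrasts in $L_5$, and no fit is in $L_6$. For the supremum norm and $\mathcal C=\{(2,\infty),(4,\infty)\}$, Theorem 4.1 gives the price $n^{8/225}(\log n)^{-98/225}$.

In the setting of Theorem 4.3, take $K\asymp n^{41/225}$. Every tuning of (2.1) covered there then pays a factor of at least $cn^{8/225}$, in $L_2$ and for only three contrasts. The optimal factor in that problem is bounded.

## 6. Appendix

Fix a nonzero smooth function $\psi$ supported in $(0,1)$. Under Assumptions 1 and 2, the laws of the sample satisfy

$$\mathrm{KL}(P_\beta,P_{\beta'})\le Cn\|\beta-\beta'\|_2^2. \tag{A.1}$$

### A Proof of Theorem 3.1

We use a two-point constrained-risk argument in the spirit of Brown and Low (1996). The two points carry the same bump in slightly different directions.

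Let $g(t)=c_1K^{1/\pi-u}\psi(Kt)$. Then
$$\omega_{m+1}(g,h)_\pi\le Cc_1K^{-u}\min\{1,(Kh)^{m+1}\},$$
so $g\in\mathcal B(\gamma)$ for small $c_1$. Also $\|g\|_q\asymp K^{-\nu}$ and $\|g\|_2\asymp K^{-\nu-\alpha}$.

Take $a_0,a_1\in\mathcal A$ at distance $\delta$, and let $v=(a_1-a_0)/\delta$. Then $a_1^\top v=\delta/2=-a_0^\top v$. Define

$$\beta^i=g\cdot\{v-(a_i^\top v)a_i\},\qquad i=0,1.$$

All coordinates of $\beta^i$ lie in $\mathcal B(\gamma)$, and $a_i^\top\beta^i=0$. Moreover $\|\beta^1-\beta^0\|_2\le\delta\|g\|_2\le Cn^{-1/2}$. The measure $\min(P_{\beta^0},P_{\beta^1})$ has mass at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6), which is at least $c$ by (A.1).

Since $v^\top\beta^0=(1-\delta^2/4)g$ and $\delta v=a_1-a_0$, every data set satisfies

$$\tfrac34\delta\|g\|_q\le\delta\|v^\top(\hat\beta-\beta^0)\|_q+\|a_0^\top\hat\beta\|_q+\|a_1^\top\hat\beta\|_q.$$

Integrate against the minimum measure. Bound the first two terms under $P_{\beta^0}$, expanding $v$ in the coordinate vectors, and the third under $P_{\beta^1}$. This gives

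$$c\,\delta K^{-\nu}\le\delta\sqrt p\,R(\hat\beta,\gamma)+2Z(\hat\beta).$$

As $\delta K^{-\nu}=n^{-1/2}K^\alpha$, this is (3.1). ∎

### B Proof of Theorem 3.2

For $q<2$ the risks are at most their $L_2$ counterparts, and $\rho_n$ is the same as for $q=2$. So assume $q\ge2$.

Fix $\beta\in\mathcal F$, a unit vector $a$ and a level $j$. Let $\theta_k\in\mathbb R^p$ be the B-spline coefficients of $D_j\beta$, and put

$$x_k=a^\top\theta_k,\quad \hat x_k=a^\top\hat\theta_k,\quad z_k=a^\top(y_k-\theta_k),\quad z_k'=a^\top(y'_k-\theta_k).$$

Let $W=(w_{kl})$. Minima, absolute values and positive parts of these sequences are taken entrywise.

**Lemma B.1.** *For all data, all $\tau\in[0,\infty]$ and $2\le q\le\infty$,*

$$\|\hat x-x-Wz\|_{\ell_q}\le(p+1)(2p+1)\,\big\|\min(|x|,\tau)+(|z'|-\tau)_+\big\|_{\ell_q}.$$

*Moreover, $\sum_lw_{kl}^2\le p/i(k)$ for every $k$.*

*Proof.* Row $k$ of $W$ has at most $p\,i(k)$ nonzero entries, each at most $1/i(k)$ in absolute value. This gives the second claim.

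For $h\le i(k)$, define

$$E_{kh}=\sum_{l\in I_h}b_{kl}x_l-x_k=z_k'-\sum_{l\in I_h}b_{kl}z_l'.$$

The two expressions agree by (2.2). By (2.3), $(\hat x-x-Wz)_k$ is the average of $E_{kh}$ over $h\le i(k)$.

Put $g=\min(|x|,\tau)+(|z'|-\tau)_+$ and $G_h=\sum_{l\in I_h}g_l$. We claim that

$$|E_{kh}|\le(p+1)(g_k+G_h).$$

If $|x_l|\le\tau$ for all $l\in I_h\cup\{k\}$, the first expression gives this. Otherwise $\min(|x_l|,\tau)=\tau$ for one such $l$. The claim then follows from the second expression, which is bounded in absolute value by
$$(p+1)\tau+(|z_k'|-\tau)_++\sum_{l\in I_h}(|z_l'|-\tau)_+ .$$

Hence $|\hat x-x-Wz|\le(p+1)(g+\bar g)$, where $\bar g_k=i(k)^{-1}\sum_{h\le i(k)}G_h$. For $q<\infty$, Hardy's inequality and $|I_h|\le p$ give

$$\sum_k\bar g_k^{\,q}\le p\Big(\frac q{q-1}\Big)^q\sum_hG_h^q\le(2p)^q\sum_kg_k^q.$$

For $q=\infty$, clearly $\|\bar g\|_{\ell_\infty}\le p\|g\|_{\ell_\infty}$. ∎

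**Spline facts.** Write $[x]_q=2^{-j/q}\|x\|_{\ell_q}$. We use three standard facts. They hold for all exponents in $[1,\infty]$, with constants depending only on $m$.

- Stability: $\|\sum_kx_kB_{jk}\|_q\asymp[x]_q$, and likewise for any uniform knots (DeVore and Lorentz, 1993, Ch. 5).
- Approximation: the $L_\pi$ distance from $f$ to $\mathcal S_j$ is at most $C\omega_{m+1}(f,2^{-j})_\pi$ (DeVore and Lorentz, 1993, Ch. 7).
- Projection: $\Pi_j$ is uniformly bounded on $L_\infty$ (de Boor, 1976), and hence on each $L_\pi$ by duality and interpolation.

If $a^\top\beta\in\mathcal B(\gamma)$, these facts and Hölder's inequality give, for every $j\ge0$,

$$[x]_\pi\le C2^{-ju},\qquad [x]_q\le C2^{-j\bar u},\qquad\text{where }\bar u=\min(u,\nu). \tag{A.2}$$

Apply (A.2) to the coordinates of $\beta$, with exponents $2$ and $\infty$, and sum over levels. This yields

$$\|\beta-\Pi_J\beta\|_2\le C2^{-Js}\le Cn^{-1/2},\qquad \|\beta\|_\infty+\|\Pi_J\beta\|_\infty\le C. \tag{A.3}$$

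Let $\mathcal E=\{\mu\ge1/n\}$ and $\eta_j=(2^j/n)^{1/2}$.

**Lemma B.2.** *We have $P(\mathcal E^c)\le C/n$. There is a function $\Lambda\ge1$ of the design, with $E(\Lambda^b1_{\mathcal E})\le C_b$ for every $b\ge1$, such that the following holds on $\mathcal E$. Given the design, $z$ and $z'$ are independent. For every $j\le J$ and every fixed vector $w$, the variables $w^\top z$ and $w^\top z'$ are normal, with absolute mean and standard deviation at most $C\Lambda\eta_j\|w\|_{\ell_2}$.*

*Proof.* Use an orthonormal basis of $\mathcal S_J^p$, and let $\phi_i$ be the $i$th regressor vector. Stability gives $|\phi_i|^2\le C2^J$, and Assumption 1 gives $E\phi_i\phi_i^\top\succeq c_0I$.

We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent nonnegative definite $d\times d$ matrices, each of norm at most $L$, whose total mean is $\succeq c_0I$. Its least eigenvalue is below $c_0/2$ with probability at most $d\,e^{-c_0/(8L)}$. Here $L\le Cn^{1/(2s)-1}$ and $s>1/2$. So $P(\mu<c_0/2)$ decays faster than any power of $n$, and $\mu^{-1}1_{\mathcal E}$ has bounded moments of all orders.

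Let $\varrho_i=X_i^\top(\beta-\Pi_J\beta)(t_i)$ and $V=\sum_{i\le n}\varrho_i^2$. By (A.3), $V$ is a sum of independent bounded nonnegative terms with $EV\le C$. Therefore $Ee^V\le e^{CEV}\le C$. By the Cauchy–Schwarz inequality, $\Lambda=(1+\mu^{-1})(1+\sqrt V)$ has the stated moments.

On the first half of the sample, let $G$ be the Gram matrix and $Q$ the penalty matrix. Stability and the bound on $\lambda_r$ give $\|Q\|\le Cn^{-1/2}$. The normal equations give

$$\tilde\beta-\Pi_J\beta=(G+Q)^{-1}\Big\{\frac2n\sum_{i\le n/2}\phi_i(\epsilon_i+\varrho_i)-Q\,\Pi_J\beta\Big\}.$$

We have $(G+Q)^{-1}G(G+Q)^{-1}\preceq\mu^{-1}I$. Hence this conditionally normal vector has covariance $\preceq2\sigma^2(n\mu)^{-1}I$, and its mean has norm at most $\{2V/(n\mu)\}^{1/2}+C\mu^{-1}n^{-1/2}$.

Finally, $D_j\Pi_J=D_j$, and $D_j$ is an orthogonal projection. By stability, $w^\top z$ is a linear functional of $\tilde\beta-\Pi_J\beta$ of norm at most $C2^{j/2}\|w\|_{\ell_2}$. The second half is treated in the same way and uses independent errors. ∎

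**Decomposition of the risk.** The event $\mathcal E^c$ contributes at most $C/n$. All expectations below are restricted to $\mathcal E$. By stability and Lemma B.1,

$$\|a^\top(\hat D_j-D_j\beta)\|_q\le C(A_j+N_j+L_j), \tag{A.4}$$

where

$$A_j=[\min(|x|,\tau_j)]_q+[(|z'|-\tau_j)_+]_q,$$

$$N_j=\big[(Wz)\,1\{i(\cdot)>M_j\}\big]_q,\qquad L_j=\big[x\,1\{i(\cdot)\le M_j\}\big]_q.$$

The thresholds $\tau_j$ enter only the analysis, so they may depend on $\beta$, $a$, $\gamma$ and the design.

**The terms $N_j$.** Condition on the design and the second half of the sample. This fixes $W$ and the layers. By the two lemmas, $(Wz)_k$ is normal with absolute mean and standard deviation at most $C\Lambda\eta_j\,i(k)^{-1/2}$. For $2\le q<\infty$ and any $b\ge q$, Minkowski's inequality therefore gives

$$(EN_j^b)^{1/b}\le C_b\,n^{-1/2}2^{j\alpha}\Big(\sum_{M_j<i\le d_j}i^{-q/2}\Big)^{1/q}. \tag{A.5}$$

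For $2<q<\infty$, the last factor is at most $C\max(1,M_j)^{-\alpha}$. For $q=\infty$, bound the $\ell_\infty$ norm by the $\ell_8$ norm, which gives $EN_j\le C\eta_j\max(1,M_j)^{-3/8}$. Thus for all $2<q\le\infty$,

$$\sum_jEN_j\le Cn^{-1/2}\sum_j2^{j\alpha}\min(1,K2^{-j})^{3\alpha/2}\le Cn^{-1/2}K^\alpha.$$

For $q=2$ and $K=\infty$, (A.5) gives $\sum_jEN_j\le Cn^{-1/2}(\log n)^{3/2}$, which is at most $C\rho_n(\gamma)$.

If $a^\top\beta=0$, take $\tau_j=\infty$. Then $A_j=L_j=0$, and both bounds on $Z$ follow. From now on let $a^\top\beta\in\mathcal B(\gamma)$.

**The terms $L_j$.** These vanish for $2^j<K$. Otherwise they involve at most $pM_j$ indices, so (A.2) and Hölder's inequality give
$$L_j\le C2^{-j\nu}M_j^{(1/q-1/\pi)_+}.$$
This bound decreases geometrically in $j$, since $\nu-2(1/q-1/\pi)_+=u-|1/q-1/\pi|>0$. Hence $\sum_jL_j\le CK^{-\nu}$.

**The terms $A_j$.** This part is the classical thresholding calculation. In the dense zone we use the level-dependent thresholds of Delyon and Juditsky (1996).

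Let $\tau_j=C_1\Lambda\eta_j\sqrt{h_j}$, where $h_j=0$ or $h_j\ge1$. For large $C_1$, the normal tail bound gives

$$E[(|z'|-\tau_j)_+]_q\le C\eta_je^{-3h_j}\qquad(q<\infty). \tag{A.6}$$

For $q=\infty$ the same bound holds with an extra factor $d_j$.

Put $\vartheta=\min(1,\pi/q)$ if $q<\infty$, and $\vartheta=0$ if $q=\infty$. By (A.2), for $\tau>0$,

$$[\min(|x|,\tau)]_q\le C\tau^{1-\vartheta}2^{-ju\vartheta}. \tag{A.7}$$

The number $\chi=(1-\vartheta)/2-u\vartheta$ is negative in the dense zone and positive in the sparse zone. By Assumption 3 it is bounded away from zero.

In the dense zone, take $j_1=\lfloor(\log_2n)/(2u+1)\rfloor$ and $h_j=(j-j_1)_+$. Then $\eta_{j_1}\asymp2^{-j_1u}\asymp\rho_n(\gamma)$, and the terms (A.6) sum to at most $C\rho_n(\gamma)$. The first part of $A_j$ is zero for $j\le j_1$. For $j>j_1$, (A.7) bounds its mean by $C\rho_n(\gamma)\sqrt{h_j}\,2^{\chi h_j}$. These bounds also sum to at most $C\rho_n(\gamma)$.

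In the sparse zone, take $h_j=\log n$. The terms (A.6) sum to $O(1/n)$. With $\varsigma=(\log n/n)^{1/2}$, (A.2) and (A.7) bound the mean of the first part of $A_j$ by

$$C\min\{\varsigma^{1-\vartheta}2^{j\chi},\ 2^{-j\nu}\}.$$

The first entry increases geometrically and the second decreases geometrically. They are equal when $2^{-j(\nu+\alpha)}=\varsigma$, and their common value is $\rho_n(\gamma)$. So in both zones

$$\sum_jEA_j\le C\rho_n(\gamma). \tag{A.8}$$

**Levels above $J$.** By (A.2) they contribute at most $C2^{-J\bar u}$. Since $s\le u$ and $s\le\nu+\alpha$, we have $2^{-Ju}\le n^{-1/2}$ and $2^{-J\nu}\le n^{-\nu/(2\nu+2\alpha)}$. Both are at most $\rho_n(\gamma)$. In the dense zone this uses

$$q<\pi(2u+1)\ \Longrightarrow\ \frac{\nu}{2\nu+2\alpha}>\frac u{2u+1}. \tag{A.9}$$

Summing (A.4) over $j$ completes the proof. ∎

### C Proof of Theorem 4.1

First, every estimator has $R(\hat\beta,\gamma)\ge c\rho_n(\gamma)$, for every family. This is the standard argument with $\beta=fe_1$.

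- In the dense zone, take an integer $H\asymp n^{1/(2u+1)}$ and $f=c_1H^{-u}\sum_{k\le H}\xi_k\psi(Ht-k+1)$. Let $\xi$ range over at least $2^{H/8}$ sign vectors that differ pairwise in at least $H/8$ places.
- In the sparse zone, take $H\asymp(n/\log n)^{1/(2\nu+2\alpha)}$ and the $H$ functions $c_1H^{1/\pi-u}\psi(Ht-k+1)$.

For small $c_1$, these functions lie in $\mathcal B(\gamma)$ and are $c\rho_n(\gamma)$ apart in $L_q$. By (A.1), their divergences are a small multiple of the logarithm of their number. Fano's inequality gives the claim. Hence $\Psi_n(\mathcal A)\ge c$, and Theorem 3.2(b) settles the case $q\le2$.

Let $q>2$, and put
$$P_n(\gamma)=\{\rho_n(\gamma)^\alpha(\sqrt n\rho_n^*)^\nu\}^{-1/(\alpha+\nu)}.$$
The stated $K$ is at least one and satisfies $n^{-1/2}K^\alpha=P_n\rho_n^*$. The inequality $P_n\ge P_n(\gamma)$ is equivalent to $K^{-\nu}\le P_n\rho_n(\gamma)$. Theorem 3.2(a) now gives the upper bound.

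For the lower bound, take any $\gamma$ with $P_n(\gamma)\ge1$, and define $K\ge1$ by $K^\alpha=P_n(\gamma)\sqrt n\rho_n^*$. Then

$$K^{-\nu}=P_n(\gamma)\rho_n(\gamma),\qquad \delta=n^{-1/2}K^{\nu+\alpha}=\rho_n^*/\rho_n(\gamma)\le1. \tag{A.10}$$

Suppose an estimator has $R(\hat\beta,\cdot)\le T\rho_n(\cdot)$ on $\mathcal C$. Then $Z(\hat\beta)\le T\rho_n^*$, and (3.1) gives $2T/P_n(\gamma)\ge c$. ∎

### D Proof of Theorem 4.2

Each of the inequalities $2<q_0<\pi(2s_1+1)$ reduces to $\pi(2s_1+1)>2$, which holds by Assumption 3. For $q\le2$, all claims follow from $c\le\Psi_n(\mathcal A)\le\Psi_n(\mathbb S)\le C$. Let $q>2$. Every $\gamma\in\mathcal C$ is in the dense zone, and $q<\infty$.

**(a)** Substitution gives

$$\frac{\log P_n(u,\pi)}{\log n}=\alpha\kappa(u)-\frac1{4s_2+2},\qquad \kappa(u)=\frac{u/(2u+1)+1/(4s_2+2)}{u+b},$$

where $b=1/2-1/\pi$. The positive function $(2u+1)(u+b)/u$ has derivative $2-b/u^2>0$ for $u>1/2$. So $\kappa(u)$ is a sum of two decreasing functions, and its maximum is $\kappa(s_1)=\kappa$. Finally,
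$$\alpha\kappa-\frac1{4s_2+2}=\kappa\Big(\frac1{q_0}-\frac1q\Big).$$

**(b)** Only the lower bound for $q>q_0$ remains. For $\gamma=(s_1,\pi)$, the choice (A.10) is $K=n^\kappa$ and $\delta=n^{-b'}$, with a constant $b'>0$. An infinite subset of the sphere contains pairs at positive distances $\delta_i\to0$. Put $n_i=\lceil\delta_i^{-1/b'}\rceil$, and define $K_i$ by $K_i^{\nu+\alpha}=\delta_i\sqrt{n_i}$. Then $K_i\asymp n_i^\kappa$. Theorem 3.1 applies at $(n_i,K_i)$, and the end of Appendix C gives $\Psi_{n_i}(\mathcal A)\ge cP_{n_i}(\gamma)$.

**(c)** Start from the levels $\hat D_j$ with $K=\infty$, and again return zero off $\mathcal E$. For a small $\varepsilon>0$, put

$$T_j=n^{\varepsilon-1/2}2^{j\alpha},\qquad \mathcal A_j=\{a\in\mathcal A:\|a^\top\hat D_j\|_q\le T_j\}.$$

Let $O_j$ be the orthogonal projection of $\mathbb R^p$ on $\mathcal A_j^\perp$, and estimate $\beta$ by $\sum_{j\le J}O_j\hat D_j$.

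For $a\in\mathcal A$, the vector $(I-O_j)a$ is a linear combination of elements of $\mathcal A_j$. There are finitely many pairs $(a,\mathcal A_j)$, so its coefficients can be taken bounded. Hence $\|a^\top(I-O_j)\hat D_j\|_q\le CT_j$.

Let $a^\top\beta\in\mathcal B(\gamma)$. By (A.2) and (A.4) with $\tau_j=\infty$,

$$\|a^\top\hat D_j\|_q\le C_2(2^{-j\bar u}+N_j).$$

We distinguish two kinds of levels.

- If $2C_22^{-j\bar u}>T_j$, the error at level $j$ is at most $C(A_j+N_j+T_j)$. By (A.5), $EN_j\le CT_j$.
- If $2C_22^{-j\bar u}\le T_j$, then $a\in\mathcal A_j$ on the event $\{2C_2N_j\le T_j\}$. There $a^\top O_j\hat D_j=0$, and the error is at most $C2^{-j\bar u}$. Off that event the error is at most $CN_j$. By (A.5) with large $b$, $E(N_j1\{2C_2N_j>T_j\})\le C/n$.

Using (A.8) and the bounds for $\mathcal E^c$ and for the levels above $J$, the risk is at most

$$C\rho_n(\gamma)+C\sum_j\min(T_j,2^{-j\bar u})\le C\rho_n(\gamma)+Cn^{\varepsilon-\bar u/(2\bar u+2\alpha)}.$$

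By (A.9) and $\alpha<1/2$, the exponent $\bar u/(2\bar u+2\alpha)$ exceeds $u/(2u+1)$. The gap is uniform on $\mathcal C$, so a small $\varepsilon$ gives the bound $C\rho_n(\gamma)$. ∎

### E Proof of Theorem 4.3

Draw $\xi$ uniformly from $[-1,1]^K$, independently of the design and the errors, and set

$$\beta_1=\beta_2=g=c_1K^{-u}\sum_{k=1}^K\xi_k\psi(Kt-k+1).$$

For small $c_1$, always $g\in\mathcal B(u,\pi)$. Identify the span of the $K$ bumps isometrically with $\mathbb R^K$. Then $g$ becomes $\ell\xi$, with $\ell\asymp K^{-u-1/2}$. The criterion (2.1) separates, so for fixed tuning $\hat\beta_r$ is linear in the responses of group $r$ alone.

**A regular design.** By the matrix and scalar Chernoff bounds and a union bound, both of the following hold with probability tending to one.

- For each group and each number of knots up to $n^{1-\varepsilon}$, the Gram matrix $G$ in an orthonormal spline basis satisfies $G\succeq I/2$.
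- Each interval $[(k-1)/K,k/K]$ contains at most $2n/K$ design points.

Condition on such a design. Let $U$ map a function $f$ in the bump space to the values $\sqrt2f(t_i)$ in group 1. The second property gives $\|U\|\le C\sqrt n$.

**A small-ball bound.** Suppose a matrix $L$ has at least $K/2$ singular values that are at least $b$, and let $\zeta$ be standard normal. For every $v$ and every small $\delta>0$,

$$P(|L\zeta-v|\le\delta b\sqrt K)\le(C\delta)^{K/2}. \tag{A.11}$$

Indeed, the event confines a standard normal vector of dimension $\lceil K/2\rceil$ to a ball of radius $\delta\sqrt K$, and the volume of that ball gives the bound. The density of $\xi$ is at most $C^K$ times the standard normal density. So (A.11) also holds for $\xi$, with a larger $C$.

**Fixed tuning.** The projection of $\hat\beta_1$ on the bump space is $H(\ell U\xi+\epsilon^{(1)})$ for some matrix $H$, where $\epsilon^{(1)}$ is the error vector of group 1. There are two cases.

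If $HU$ has at least $K/2$ singular values that are at most $1/2$, then $I-HU$ has at least $K/2$ that are at least $1/2$. In this case use
$$\|\hat\beta_1-g\|_2\ge\ell\,|(I-HU)\xi|.$$

Otherwise $H$ has at least $K/2$ singular values that are at least $c/\sqrt n$. In this case use
$$\|\hat\beta_1-\hat\beta_2\|_2\ge|H\epsilon^{(1)}-v|,$$
where $v$ depends only on $\xi$ and the errors of group 2.

In either case, (A.11) shows that for a sufficiently small $c_2$ the event

$$\|\hat\beta_1-g\|_2\le2c_2K^{-u}\quad\text{and}\quad\|\hat\beta_1-\hat\beta_2\|_2\le2c_2(K/n)^{1/2} \tag{A.12}$$

has probability at most $e^{-K}$.

**Arbitrary tuning.** For given knots, the coordinates of $\hat\beta_r$ are $G^{-1/2}(I+\lambda_r\tilde Q)^{-1}v_r$, where $\tilde Q\succeq0$ and $|v_r|^2\le n^{-1}\sum_iY_i^2=O_P(1)$. The matrices $(I+\lambda\tilde Q)^{-1}$ decrease in $\lambda$. So the operator norm of the difference of two of them is at most the difference of their traces.

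These traces lie in $[0,n]$. Divide that range into intervals of length $n^{-m-2}$, and choose one $\lambda$ for each interval that is attained. Doing this for both groups and all numbers of knots gives polynomially many tunings, determined by the design alone. They approximate all admissible fits uniformly to within $O_P(n^{-m-2})$ in $L_2$. This is negligible compared with both bounds in (A.12).

Since $K\ge n^\varepsilon$, a union bound shows that, with probability tending to one, none of these tunings satisfies (A.12). For the data-dependent fit, therefore,

$$P\big(\|\hat\beta_1-g\|_2>c_2K^{-u}\big)+P\big(\|\hat\beta_1-\hat\beta_2\|_2>c_2(K/n)^{1/2}\big)\ge1-o(1).$$

Risks averaged over $\xi$ are at most the maximal risks, so Markov's inequality gives (4.1). ∎
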